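# Optimal Elimination of the Duty Cycle from Saddle-Node Critical Conditions for Buck Converters

Claude

*Autonomous unpublished manuscript*

## Abstract

The known exact critical conditions of saddle-node bifurcation for the buck converter contain the duty cycle, which is itself the root of a transcendental equation. The cost of removing it is determined exactly, for a nondegenerate bifurcation, a nonzero ramp, and a strictly proper loop gain with $n\ge2$ simple stable poles. A critical condition may be any finite composition of algebraic functions and holomorphic or $C^\infty$ special functions that is smooth across a piece of the bifurcation boundary and vanishes there to finite order. If all coefficients of the loop gain are free, a special function of $2n-3$ variables is necessary and sufficient. The Lambert function settles second-order loops, but no collection of two-variable design charts settles the general third-order loop. If the poles are fixed and linearly independent over the rationals, the exact number of variables is $n-1$.

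## I. INTRODUCTION

Two periodic solutions of a buck converter may merge and disappear as a parameter is varied. This is the saddle-node bifurcation (SNB), and it can make the output voltage jump [1], [2], [3]. A designer would like an equation that locates the SNB in terms of the source voltage, the reference, the ramp and the loop.

Fang [1] derived an exact critical condition by harmonic balance and expressed it through one elementary function $\alpha(D,p)$. An equivalent matrix form is given in [2]. Both contain the duty cycle $D$, which must be found from the steady-state equation. Under the polynomial approximations used in the applications of [1], $D$ can be eliminated algebraically. For the exact condition, three questions remain:

1) Can $D$ be eliminated with the help of special functions, or *charts*?
2) How many variables must a chart have, and can one finite table of charts serve all control schemes?
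3) Does it help to fix the poles and vary only the gains?

The answers are summarized in Table I. They concern a nondegenerate SNB, a nonzero ramp, $n\ge2$ simple stable poles, and smooth charts, as defined in Section II.

Table I

LEAST NUMBER OF VARIABLES PER CHART IN AN EXACT CRITICAL CONDITION.

| Form of the condition | $n=2$ | $n=3$ | $n=5$ | Order $n$ |
|---|---|---|---|---|
| $D$ retained [1] | 1 | 1 | 1 | $1$ |
| $D$ eliminated, free poles | 1 | 3 | 7 | $2n-3$ |
| $D$ eliminated, fixed poles independent over $\mathbb Q$ | 1 | 2 | 4 | $n-1$ |

Measuring a formula by the number of variables in its charts goes back to Hilbert's thirteenth problem [4], whose algebraic version is surveyed in [5]. Some smoothness is needed, because continuous one-variable charts and addition represent every continuous function on a cube [6]. Ostrowski [7] gave a function that cannot be built from algebraic functions and analytic one-variable charts. Stepanova [8] constructed differentially algebraic functions of infinite analytic complexity.

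Those results concern a prescribed function. A critical condition is prescribed only through its *zero set*, and a complicated function can have a graph with an elementary equation. A lower bound must therefore exclude every equation of the boundary. That unknowns cannot always be eliminated from exponential equations is known from Osgood's example [9], [10], where the obstruction lies at a singular point. The obstruction found here is present on every small regular piece of the boundary.

The proof borrows the towers of differential fields used in Liouville's theory [11]. It also uses Ax's theorem [12], which Bianconi [13] applied to other non-representability questions.

Section II recalls the model and defines the formulas allowed. Section III eliminates $D$. Sections IV and V derive a restriction that every elimination obeys. Sections VI and VII apply it to free and to fixed poles, and Section VIII concludes.

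## II. BRIEF REVIEW OF THE CRITICAL CONDITION

The model is that of [1], with the period $T$ held fixed. The diode voltage $v_d$ equals $v_s$ for a fraction $D$ of each cycle and is zero afterwards. The control signal is $y=r-Gv_d$, where the constant $r$ comes from the reference. The switch opens when $y$ meets a ramp of amplitude $V_m=m_aT$. Assume that $v_sV_m\ne0$, and that $G$ is real and strictly proper with $n\ge2$ simple poles in the open left half-plane:

$$G(s)=\sum_{i=1}^n\frac{g_i}{1-sT/\lambda_i},\qquad g_i\ne0. \tag{1}$$

At the switching instant, the periodic response of the $i$th fraction is $b_i(e^{\lambda_iD}-1)$, where $b_i=v_sg_i/(e^{\lambda_i}-1)$. Let $b_0=-r-\sum_{i=1}^nb_i$ and

$$E(x)=V_mx+b_0+\sum_{i=1}^nb_ie^{\lambda_ix}. \tag{2}$$

The steady-state equation is $E(D)=0$. Also, $E'(D)=T(m_a-\mathcal S(D))$, where $\mathcal S$ is the S-plot, that is, the left side of (8) in [1]. The SNB boundary is therefore given by

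$$E(D)=E'(D)=0. \tag{3}$$

Two settings are considered. With *free poles*, the parameters are $v_s$, $V_m$, $r$ and the $2n$ real coefficients of $G$. With *fixed poles*, the denominator of $G$ is held constant. Let $\Gamma$ be any local piece of the boundary on which the SNB is nondegenerate, meaning $E''(D)\ne0$. It is an analytic hypersurface, and $D$ is an analytic function on it.

**Formulas and conditions.** Let $k\ge1$. A *$k$-formula* on an open parameter set $U$ is a finite list of smooth complex-valued functions. Each entry is one of the following:

- a parameter or a constant;
- a simple root of a polynomial whose coefficients are integer polynomials in earlier entries;
- a chart value $\chi(u_1,\dots,u_k)$, where the $u_j$ are earlier entries and $\chi$ is any holomorphic function, or any $C^\infty$ function if the $u_j$ are real.

The second rule includes arithmetic and algebraic functions of any number of variables.

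A *$k$-condition* is an equation $\Phi=0$, where $\Phi$ is an entry that vanishes on $\Gamma\cap U$ and has a nonzero Taylor series at some point of $\Gamma\cap U$. The set $U$ may be arbitrarily small, the list may be arbitrarily long, and $\Phi$ may have other zeros.

## III. CRITICAL CONDITION WITHOUT THE DUTY CYCLE

Solving either equation in (3) for $D$ involves all $n$ exponentials. The combination $E'-\lambda_nE$ saves one. Let

$$x_*=\frac1{\lambda_n}-\frac{b_0}{V_m},\qquad \mu_i=\frac{\lambda_i}{\lambda_1},\qquad \gamma_i=\frac{\lambda_1(\lambda_i-\lambda_n)b_ie^{\lambda_ix_*}}{\lambda_nV_m}.$$

With $x=x_*+\Omega/\lambda_1$, the equation $E'(x)-\lambda_nE(x)=0$ becomes

$$\Omega=\sum_{i=1}^{n-1}\gamma_ie^{\mu_i\Omega}. \tag{4}$$

On $\Gamma$, the root corresponding to $D$ is simple because $E''(D)\ne0$. Locally it is thus a holomorphic function of $\gamma_1,\dots,\gamma_{n-1},\mu_2,\dots,\mu_{n-1}$. Use this function as a chart, and set

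$$\Phi:=E(x_*+\Omega/\lambda_1)=0. \tag{5}$$

On $\Gamma$, one has $\Phi=0$ and $\partial\Phi/\partial r=-1$. Hence (5) locally describes exactly $\Gamma$. The only other chart used is the exponential. This gives the upper bounds.

**Proposition:** *Near every point of $\Gamma$, equation (5) is a $(2n-3)$-condition for free poles and an $(n-1)$-condition for fixed poles.*

For $n=2$, one has $\Omega=-W(-\gamma_1)$, where $W$ is a branch of the Lambert function [14]. Under the assumptions of Section II, this covers current mode control and the multi-loop state feedback of [1] without approximation.

## IV. FIRST INTEGRAL DERIVED FROM A CRITICAL CONDITION

From now on, let $n\ge3$. If the poles are fixed, assume that they are linearly independent over $\mathbb Q$. Suppose that a $k$-condition is given. Shrink $U$ so that some partial derivative of $\Phi$ is nowhere zero.

The plan is to find the first chart that yields any algebraic information about $D$ and the $e^{\lambda_iD}$, and to examine the parameter changes that leave its arguments fixed.

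**Notation.** Use the coordinates

$$a=(v_s,V_m,b_0,\dots,b_n,\lambda_1,\dots,\lambda_n),$$

omitting the $\lambda_i$ if they are fixed. Some coordinates may be complex, but their differentials form a basis of the complexified cotangent space. Smooth functions therefore have partial derivatives and formal Taylor series with respect to $a$. The original parameters are rational in $a$, $T$ and the $e^{\lambda_i}$.

Replace $e^{\lambda_ix}$ by a symbol $z_i$, and let $z_0=1$, $\lambda_0=0$. A *form* and its derivative are expressions

$$f=\sum_{i=0}^np_i(x)z_i,\qquad f'=\sum_{i=0}^n\Big(\frac{dp_i}{dx}+\lambda_ip_i\Big)z_i,$$

where the $p_i$ are polynomials. Thus $E$ is a form. Its variation along a parameter direction $\xi$ is

$$\xi E=(\xi V_m)x+\xi b_0+\sum_{i=1}^n(\xi b_i+xb_i\,\xi\lambda_i)z_i. \tag{6}$$

The variation $\xi E'$ is defined in the same way. It equals $(\xi E)'$ when $\xi$ does not depend on $x$ or $z$.

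Since $b_1b_2(\lambda_2-\lambda_1)\ne0$, the equations $E=E'=0$ express $z_1,z_2$ as affine functions of

$$w=(x,z_3,\dots,z_n).$$

With this substitution, every form gives a polynomial in $w$. On $\Gamma$, the actual value of $w$ is $w(a)=(D,e^{\lambda_3D},\dots,e^{\lambda_nD})$.

**Choice of a point.** Take $T$, the coordinates, the $\lambda_i$ and $e^{\lambda_i}$, all entries, and all functions $(\partial^\beta\chi)(u)$ belonging to the charts. Include all their partial derivatives. Restrict these functions to $\Gamma\cap U$, and add $D$ and the $e^{\lambda_iD}$. Together they generate a countable ring over $\mathbb Q$.

The boundary of the zero set of each member is nowhere dense. By Baire's theorem, there is a point $a^0\in\Gamma\cap U$ with the following property:

(G) A member of this ring that vanishes at $a^0$ vanishes on a neighborhood of $a^0$ in $\Gamma$.

Let $w^0=w(a^0)$. Identify functions with their Taylor series in the integral domain $\mathcal O=\mathbb C[[a-a^0]]$. Call a subring $\mathcal R\subset\mathcal O$ *independent* if

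$$P(a^0,w^0)\ne0\quad\text{for every nonzero }P\in\mathcal R[w]. \tag{7}$$

The nonzero elements of such a ring are invertible in $\mathcal O$. Its fraction field lies in $\mathcal O$ and is also independent.

**The initial field.** Let $\mathbb B$ be the field generated over $\mathbb Q$ by $T$, the constants of the formula, $v_s$, and $b_i,\lambda_i,e^{\lambda_i}$ for $i\ge1$. On $\Gamma$, the coordinates other than $V_m,b_0$, together with $D$, form a coordinate system.

For $\mathbb Q$-independent $\lambda_i$, the functions $D,e^{\lambda_1D},\dots,e^{\lambda_nD}$ of $D$ are algebraically independent. Such poles are dense in the free setting. Hence these $n+1$ functions are algebraically independent over $\mathbb B$ in both settings.

By (3), the $n+1$ functions $V_m,b_0,w(a)$ generate the same field over $\mathbb B$. They are therefore algebraically independent too. By (G), the field $\mathbb K_0=\mathbb B(V_m,b_0)$ is independent in the sense of (7). It is closed under partial derivatives. Moreover, the numbers $\lambda_i(a^0)$ are linearly independent over $\mathbb Q$.

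**The decisive chart.** Adjoin the entries to $\mathbb K_0$ in order. Suppose that the current field $\mathbb K$ is independent and closed under partial derivatives.

Adjoining a simple root preserves both properties. The new values at $a^0$ are algebraic over the old ones, and the derivatives of the root follow by implicit differentiation.

For a chart, adjoin the ring $\mathcal C$ generated by all $(\partial^\beta\chi)(u)$. The ring $\mathbb K[\mathcal C]$ is closed under partial derivatives. If it is independent, continue with its fraction field.

The process cannot reach $\Phi$, since $\Phi\ne0$ in $\mathcal O$ but $\Phi(a^0)=0$. Thus there is a chart for which $\mathbb K$ is independent and $\mathbb K[\mathcal C]$ is not. Fix this chart.

The Jacobian of its arguments has entries in $\mathbb K$, so its rank over $\mathbb K$ equals its rank at $a^0$. Let $u=(u_1,\dots,u_{k'})$, $k'\le k$, be a maximal set of arguments with independent differentials. A vector field that annihilates $u$ annihilates $\mathcal C$. Define

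$$\Lambda=\ker du(a^0),\qquad \ell=\dim\{\xi E\in\mathbb C[w]:\xi\in\Lambda\}, \tag{8}$$

where $\xi E$ is evaluated at $a=a^0$. The complex space $\Lambda$ has codimension at most $k$. It is spanned by the values at $a^0$ of the space $\Lambda_{\mathbb K}$ of vector fields over $\mathbb K$ that annihilate $u$.

**A shortest relation.** Call $\eta=\sum_j\eta_j\,\partial/\partial a_j$, with $\eta_j\in\mathbb K(w)$, *admissible* if $\eta u=0$ and $\eta E=0$ in $\mathbb K(w)$. Extend it to a derivation of $\mathbb K(w)$ by

$$\eta x=-\frac{\eta E'}{E''},\qquad \eta z_i=z_i(x\,\eta\lambda_i+\lambda_i\,\eta x),\quad i\ge3. \tag{9}$$

Differentiating (3) shows that, with $w=w(a)$, such a field is tangent to $\Gamma$ and (9) is its actual action on $w(a)$. A *first integral* is an element of $\mathbb K(w)$ annihilated by every admissible $\eta$.

Since $\mathbb K[\mathcal C]$ is not independent, there is a relation

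$$\sum_{j=1}^J\psi_j(a^0)\,Q_j(a^0,w^0)=0, \tag{10}$$

where $J\ge1$, the $\psi_j\in\mathcal C$ are linearly independent over $\mathbb K$, and the $Q_j\in\mathbb K(w)$ are nonzero. Choose $J$ minimal, and divide by $Q_1$ so that $Q_1=1$. By (7), no denominator vanishes at $(a^0,w^0)$.

By (G), the relation holds along $\Gamma$. Differentiate it by an admissible $\eta$. The $\psi_j$ are annihilated and the first term disappears. Minimality gives $\eta Q_j=0$ for all $j$, so each $Q_j$ is a first integral.

Suppose that $\ell\ge2$ and that every $Q_j$ lies in $\mathbb K$. For $\xi_1,\xi_2\in\Lambda_{\mathbb K}$, the field $(\xi_2E)\xi_1-(\xi_1E)\xi_2$ is admissible. Hence

$$(\xi_2E)\,\xi_1Q_j=(\xi_1E)\,\xi_2Q_j.$$

If $\xi_1Q_j\ne0$, every $\xi_2E$ is a $\mathbb K$-multiple of $\xi_1E$, contrary to $\ell\ge2$. Thus $\Lambda_{\mathbb K}$ annihilates every $Q_j$, and so it annihilates $\Psi=\sum_j\psi_jQ_j$.

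The series $\Psi$ is nonzero and vanishes on $\Gamma$. Write $\Psi=\delta^m\Psi_1$, where $\delta$ is a regular local equation of $\Gamma$, $m\ge1$, and $\delta$ does not divide $\Psi_1$. Some $\xi\in\Lambda_{\mathbb K}$ has $\xi E\ne0$. By (7), it is transversal to $\Gamma$ at $a^0$, so $\xi\delta$ is invertible. Then

$$\xi\Psi\equiv m\delta^{m-1}(\xi\delta)\Psi_1\not\equiv0\pmod{\delta^m},$$

a contradiction. Some $Q_j$ therefore lies outside $\mathbb K$. Since evaluation at $a^0$ is injective on $\mathbb K$, the following has been proved.

**Lemma 1:** *If $\ell\ge2$, there is a first integral $Q$ such that $Q(a^0,w)$ is not constant in $w$.*

## V. RESTRICTION DERIVED FROM THE FIRST INTEGRAL

Assume $\ell\ge2$, and write $Q=P_1/P_2$ with $P_1,P_2\in\mathbb K[w]$. The first integral will force an algebraic relation between the double roots of two nearby equations. The following result limits such relations.

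**Ax's theorem [12, Theorem 3].** *Consider a field of characteristic zero with a set of derivations $\partial$ and field of common constants $\mathbb F$. Suppose that $\varepsilon_i\ne0$ and $\partial\varepsilon_i=\varepsilon_i\,\partial\zeta_i$ for all $\partial$ and $1\le i\le n$. If the $\zeta_i$ are $\mathbb Q$-linearly independent modulo $\mathbb F$, then $\mathbb F(\zeta,\varepsilon)$ has transcendence degree at least $n+\operatorname{rank}(\partial\zeta_i)$ over $\mathbb F$.*

Let $Z\cong\mathbb C^{n-1}$ be the space $E=E'=0$ at $a=a^0$, with coordinates $w$. Let $Z^\circ\subset Z$ be the nonempty Zariski open set on which $z_1\cdots z_nE''\ne0$ and some $\xi E$, $\xi\in\Lambda$, is nonzero. Take $w^1\in Z^\circ$ and $\xi\in\Lambda$ such that $f=\xi E$ satisfies

$$f(w^1)=0,\qquad df(w^1)\ne0. \tag{11}$$

Here and below, $d$ applied to a form is the differential on $Z$.

**Arguments of the first integral.** Work with formal series in $(a,w)$ at $(a^0,w^1)$. Put $c_i=z_ie^{-\lambda_ix}$ for $1\le i\le n$. Let $\tilde E(a,x,c)$ denote $E$ with $z_i=c_ie^{\lambda_ix}$, so that $\tilde E=\tilde E_x=0$ identically in $(a,w)$.

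Consider a vector field that annihilates $u$ and $c$, and let $\eta$ be its $a$-component. Differentiating these two identities shows that $\eta E=0$ and that the field acts on $w$ by (9). The linear equations for $\eta$ have coefficients in $\mathbb K(w)$. The field is therefore a combination of admissible fields, and it annihilates $Q$.

If $a$ has $M$ coordinates, the same computation at $(a^0,w^1)$ shows that the differential of $(u,c)$ has a kernel of dimension at most

$$M-k'-1=(M+n-1)-(k'+n).$$

Thus $(u,c)$ is part of a formal coordinate system, and $Q$ does not depend on the remaining coordinates. Consequently, any two formal points $(a,w)$ and $(a^*,w^*)$ centered at $(a^0,w^1)$ and having the same $u$ and $c$ satisfy

$$P_1(a,w)P_2(a^*,w^*)=P_1(a^*,w^*)P_2(a,w). \tag{12}$$

**Pairs of double roots.** Choose a formal curve $a(t)=a^0+t\xi+O(t^2)$ on which $u$ is constant. With $c=c(a^0,w)$, solve $\tilde E_x(a(t),x^*,c)=0$ for

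$$x^*=x-t\,\frac{f'}{E''}+O(t^2). \tag{13}$$

Then $\tilde E(a(t),x^*,c)=tH(t,w)$, where $H(0,w)=f(w)$. By (11), the equation $H=0$ determines one coordinate of $w-w^1$ as a series in $t$ and the other $n-2$ coordinates, denoted by $s$.

Set $z_i^*=c_ie^{\lambda_i(t)x^*}$. The points $(a^0,w)$ and $(a(t),w^*)$ now both satisfy $E=E'=0$, and they have the same $u$ and $c$. Hence (12) holds.

Consider the fraction field of $\mathbb C[[t,s]]$ with the derivations $\partial/\partial s_j$. Its field of constants $\mathbb F$ contains $\mathbb C[[t]]$. Relation (12) is a nonzero polynomial in $(w,w^*)$ over $\mathbb F$, as is seen by putting $t=0$ in its coefficients. Therefore

$$\operatorname{trdeg}_{\mathbb F}\mathbb F(w,w^*)\le2n-3. \tag{14}$$

This field contains $\zeta_i=\lambda_i(t)x^*-\lambda_i(0)x$ and $\varepsilon_i=z_i^*/z_i=e^{\zeta_i}$. Let $\rho$ be the rank of $(\partial\zeta_i/\partial s_j)$.

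Suppose that the $\zeta_i$ are $\mathbb Q$-linearly independent modulo $\mathbb F$. Ax's theorem gives at least $n+\rho$ algebraically independent elements in $\mathbb F(\zeta,\varepsilon)$. Adjoin $n-2-\rho$ of the $s_j$, chosen so that the Jacobian rank rises each time. Each also raises the transcendence degree. The total is at least $2n-2$, contrary to (14).

There is thus a nonzero $\kappa\in\mathbb Z^n$ such that, with $\nu=\sum_i\kappa_i\lambda_i$, the series $\nu(t)x^*-\nu(0)x$ does not depend on $s$. Here $\nu(0)\ne0$. By (13), its coefficient of $t$ shows that

$$q_\xi:=\frac{\xi E'}{E''}-\frac{\xi\nu}{\nu}\,x \tag{15}$$

is constant on the hypersurface $f=0$ near $w^1$. In particular, $dq_\xi\wedge df=0$ at $w^1$.

**A common choice of $\kappa$.** The pairs $(w^1,\xi)\in Z^\circ\times\Lambda$ with $\xi E(w^1)=0$ form a vector bundle over $Z^\circ$, hence an irreducible variety. The pairs satisfying (11) form an open subset. It is nonempty because $\ell\ge2$ provides a nonconstant ratio $\xi_1E/\xi_2E$.

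For each $\kappa$, the equation $dq_\xi\wedge df=0$ defines a closed subvariety. Countably many proper subvarieties cannot cover a nonempty open set. One $\kappa$ therefore works for all pairs, which gives the required restriction.

**Lemma 2:** *If $\ell\ge2$, there is a nonzero $\kappa\in\mathbb Z^n$ such that, for every $\xi\in\Lambda$,*

$$dq_\xi\wedge d(\xi E)=0\quad\text{at every point of }Z^\circ\text{ where }\xi E=0. \tag{16}$$

## VI. GENERAL LOOP GAIN: FREE POLES

It will be shown that (16) forces $\ell\le2$. All coefficients are now evaluated at $a^0$.

Let $\mathcal A$ be the $(n+1)$-dimensional space of forms with constant coefficients, and let $\mathcal V=\mathcal A+x\mathcal A$. On $Z$, the space $\mathcal A$ gives exactly the affine functions of $w$, with kernel spanned by $E'$. The space $\mathcal V$ gives the span of

$$1,\quad x,\quad x^2,\quad z_i,\quad xz_i\qquad(3\le i\le n), \tag{17}$$

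with three-dimensional kernel $\mathcal N=\langle E,E',xE'\rangle$. Eliminating $z_1,z_2$ also shows that any form vanishing on $Z$ is a combination of $E,E'$ with coefficients in $\mathbb C[x]$.

By (6), the map $\xi\mapsto\xi E$ is onto $\mathcal V$. Since (17) has $2n-1$ members,

$$\ell\ge2n-1-k. \tag{18}$$

One counting rule will be used repeatedly. If $\Theta$ is a linear map of a finite-dimensional space into itself, and its image together with a subspace $\mathcal M$ spans that space, then

$$\dim\Theta^{-1}(\mathcal M)=\dim\mathcal M. \tag{19}$$

Suppose that $\ell\ge3$. Choose $\xi_1,\xi_2,\xi_3\in\Lambda$ such that the $f_j=\xi_jE$ are linearly independent on $Z$. Consider the rational map $\phi=[f_1:f_2:f_3]$ from $Z$ to the projective plane.

**Case 1: $\phi$ has generic rank at most one.** Its image lies in an irreducible curve that is not a line. On each slice $x=x_0$, the $f_j$ are affine, so the closure of the image of the slice is a linear space. This space must be a point. Hence the ratios $f_j/f_1$ depend only on $x$.

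If some $z_i$, $i\ge3$, occurred in $f_1$, it would occur in every nonzero combination of the $f_j$. This is impossible, because its coefficient lies in the two-dimensional space $\langle1,x\rangle$. The $f_j$ therefore span $\langle1,x,x^2\rangle$ on $Z$.

Choose a slice $x=x_0$ that meets $Z^\circ$, and choose $\xi\in\Lambda$ with $\xi E=x-x_0$ on $Z$. Since $\xi E-(x-x_0)\in\mathcal N$, the function $q_\xi$ equals $1/E''$ plus a function of $x$. Then (16) gives $dE''\wedge dx=0$ at a point of the slice. On $Z$, however,

$$E''=E''-(\lambda_1+\lambda_2)E'+\lambda_1\lambda_2E$$

is affine in $w$ with $z_3$-coefficient $b_3(\lambda_3-\lambda_1)(\lambda_3-\lambda_2)\ne0$. This is a contradiction.

**Case 2: $\phi$ has generic rank two.** Work near a general point, and write $q_j=q_{\xi_j}$. At each point, the combinations of the $f_j$ that vanish there form a plane on which $f\mapsto df$ is injective. By (16), $dq_\xi$ is a multiple of $d(\xi E)$ on this plane. By linearity, the multiplier is the same throughout the plane. Thus

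$$dq_j=\tau\,df_j+f_j\,\vartheta,\qquad j=1,2,3,$$

for a function $\tau$ and a one-form $\vartheta$. Exterior differentiation gives

$$(d\tau-\vartheta)\wedge df_j+f_j\,d\vartheta=0.$$

Taking combinations in the same plane shows that $d\tau-\vartheta$ has zero wedge product with two independent covectors. Hence $\vartheta=d\tau$, and $q_j-\tau f_j$ is a constant $A_j$.

Replace $f_j$ by $f_j-(A_j+x\,\xi_j\nu/\nu)E'$. This keeps $f_j$ in $\mathcal V$ and does not change it on $Z$. By (15), the new forms satisfy

$$f_j'=\sigma f_j\quad\text{on }Z,\qquad j=1,2,3, \tag{20}$$

with one rational function $\sigma=\tau E''$.

First suppose that $\sigma$ is constant, and let $\Theta f=f'-\sigma f$ on $\mathcal V$. This map is onto unless $\sigma=\lambda_i$ for some $0\le i\le n$. In that case, its image consists of the forms with no $xz_i$ term. Since $xE'$ has such a term, (19) gives $\dim\Theta^{-1}(\mathcal N)=3$ in either case. But this preimage contains the four independent forms $f_1,f_2,f_3,E$, a contradiction.

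Next suppose that $\sigma=N/\Delta$ is not constant, with $N,\Delta\in\mathbb C[w]$ coprime. By (20),

$$f_j=\Delta h_j,\qquad f_j'=Nh_j\quad\text{on }Z$$

for polynomials $h_j$. The left sides lie in the span of (17). If $N$ or $\Delta$ involved some $z_i$, all $h_j$ would depend only on $x$, contrary to the rank assumption. Thus $N,\Delta\in\mathbb C[x]$.

One of $N,\Delta$ has positive degree, so the $h_j$ are affine. Represent them by forms in $\mathcal A$. The forms $f_j-\Delta h_j$ and $f_j'-Nh_j$ vanish on $Z$. It follows that $(\Delta h_j)'-Nh_j$ is a combination of $E,E',E''$ over $\mathbb C[x]$.

Choose $x_0$ with $\Delta(x_0)\ne0$, and define on $\mathcal A$

$$\Theta h=\big[(\Delta h)'-Nh\big]_{x=x_0},\qquad \mathcal M=\langle E|_{x=x_0},E',E''\rangle.$$

The map $\Theta$ is diagonal, with the distinct entries $\Delta(x_0)\lambda_i+\Delta'(x_0)-N(x_0)$. At most one entry is zero, and all coefficients of $E'$ are nonzero. By (19), $\dim\Theta^{-1}(\mathcal M)\le3$. But this preimage contains the four independent forms $h_1,h_2,h_3,E'$, again a contradiction.

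Therefore $\ell\le2$, and (18) gives $k\ge2n-3$. The Proposition supplies the matching construction and also settles $n=2$. This proves the main result.

**Theorem 1:** *Consider the converter (1) with $n\ge2$ free simple stable poles and $v_sV_m\ne0$. A nondegenerate piece of its SNB boundary has a $k$-condition if and only if $k\ge2n-3$.*

*Remarks:*

(a) A finite table of charts has a bounded number of variables. It therefore fails for all sufficiently large $n$, however its entries are nested.

(b) Inequalities do not help. Suppose that finitely many sign tests on real-analytic entries decide on which side of $\Gamma$ a point of a connected set $U$ lies. The product of those entries that are not identically zero then gives a $k$-condition.

**Example.** Add a filtered output $v_f=v_o/(1+s/\omega_p)$ to the multi-loop scheme of [1, Section V], so that $y=v_r-k_ii_L-k_vv_o-k_fv_f$. Then

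$$G(s)=\frac{\big(k_i(Cs+1/R)+k_v\big)(1+s/\omega_p)+k_f}{(LCs^2+Ls/R+1)(1+s/\omega_p)}.$$

Assume that the three poles are distinct. A nondegenerate SNB at $k_f=0$ with $V_m\ne0$ persists for small $k_f\ne0$ after $v_r$ is adjusted. For fixed $C$, the quantities $L,R,\omega_p,k_i,k_v,k_f$ and the six coefficients of $G$ are locally algebraic functions of each other. Theorem 1 therefore applies with $n=3$.

Without the extra feedback path, the Lambert function is enough. With it, no finite collection of smooth two-variable charts gives an exact critical condition free of $D$. □

## VII. MULTI-LOOP STATE FEEDBACK: FIXED POLES

Consider a fixed controllable plant with $n$ adjustable state-feedback gains. These gains vary the numerator of $G$ freely. Now $\xi E$ ranges over $\mathcal A+\mathbb CE$, so

$$\ell\ge n-k. \tag{21}$$

Also, $\xi\nu=0$ in (15).

Suppose that $\ell\ge2$. Subtracting a multiple of $E$ changes neither a form nor its derivative on $Z$. Two independent variations can therefore be represented by $f_1,f_2\in\mathcal A$. The space $\mathcal W=\langle E',f_1,f_2\rangle$ has dimension three.

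For infinitely many $t\in\mathbb C$, the zero set of $f=f_1+tf_2$ is a hyperplane of $Z$ that meets $Z^\circ$. By (16), $f'/E''$ equals a constant $A$ on it. The affine function $f'-AE''$ is then a constant multiple of $f$ on $Z$. Hence

$$f'\in\langle f,E',E''\rangle. \tag{22}$$

If $E''\in\mathcal W$, two values of $t$ in (22) show that $\mathcal W$ is closed under differentiation. It then contains $E',E'',E''',E''''$. These are independent by the Vandermonde determinant of $\lambda_0,\dots,\lambda_3$, a contradiction.

If $E''\notin\mathcal W$, then $f_1,f_2$ are independent modulo $\langle E',E''\rangle$. Three values of $t$ in (22) give one constant $\sigma$ with $f_j'-\sigma f_j\in\langle E',E''\rangle$ for $j=1,2$. The diagonal map $f\mapsto f'-\sigma f$ of $\mathcal A$ thus sends $\mathcal W$ into $\langle E',E''\rangle$. It has at most one zero entry, so (19) shows that this preimage has dimension two. This is again a contradiction.

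Therefore $\ell\le1$. Together with (21) and the Proposition, this proves the following.

**Theorem 2:** *Consider the converter (1) with $v_sV_m\ne0$, a free numerator, and $n\ge2$ fixed stable poles that are linearly independent over $\mathbb Q$. A nondegenerate piece of its SNB boundary has a $k$-condition if and only if $k\ge n-1$.*

Some arithmetic assumption is necessary. If all $\lambda_i$ are integer multiples of one number $\lambda$, then $E'(D)=0$ is algebraic in $e^{\lambda D}$. Substituting its solution into $E(D)=0$ gives a 1-condition.

## VIII. CONCLUSION

Keeping the duty cycle as an auxiliary unknown is what allows the exact condition of [1] to remain elementary at every order. For a nondegenerate SNB, a nonzero ramp and $n\ge2$ simple stable poles, the three opening questions have these answers:

1) The duty cycle is eliminated by (5). Besides exponentials, this uses one chart, which is the Lambert function for $n=2$.
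2) With free poles, $2n-3$ variables are necessary and sufficient. No finite table of smooth charts serves all orders.
3) Fixing poles that are linearly independent over $\mathbb Q$ reduces the number to exactly $n-1$.

The lower bounds concern exact conditions and do not restrict approximations or numerical root finding. Repeated poles, a zero ramp, controllers with constrained coefficients, and fixed poles with only some rational relations are not treated.
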